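# Model Selection for Equally Weighted One-Dimensional Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to count the components of a one-dimensional Gaussian location mixture when its weights are known to be equal. For $k$ unit-variance components with $\Delta$-separated means in $[-R,R]$, we determine the logarithm of the minimax sample complexity up to absolute constants, for all $k\ge2$, $\Delta>0$ and $k\Delta\le R\le\infty$. When $R=\infty$ and $k^{-3/2}\log k\le\Delta\le(\log k)^{-1/2}$, the sample complexity is
$$\exp\Big(\Theta\big(((\log k)/\Delta)^{2/3}\big)\Big).$$
By comparison, counting with free weights requires $\exp(\Omega(\min\{k,\Delta^{-2}\}))$ samples, and so does locating the means with equal weights and known $k$. Identical components can therefore be counted long before they can be resolved. The upper bound is attained by a linear program that recovers the weight of the leftmost component. The lower bound comes from two equal-weight quadrature rules, with $k$ and $k-1$ separated nodes, that are nearly indistinguishable after Gaussian smoothing.

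**Keywords:** Gaussian mixture models; model-order selection; equal weights; minimax testing; Chebyshev-type quadrature.

## 1 Introduction

A Gaussian mixture model (GMM) describes data produced by several sources and observed through Gaussian noise. When the sources are identical, as in a standard model of fluorescence microscopy [9], each contributes the same share of the data. In one dimension, an observation then follows
$$X\sim\frac1k\sum_{i=1}^k\mathcal N(\mu_i,\sigma^2).$$
Two learning problems arise:

- *Parameter estimation*: locate the means $\mu_i$;
- *Model selection*: determine the order $k$.

Parameter estimation has been studied with both free and equal weights. With free weights and fixed $k$, the minimax Wasserstein rate is $n^{-1/(4k-2)}$ [8, 16]. Hundrieser, Manole, Litskevich and Munk [9] showed that equal weights improve this rate to $n^{-1/(2k)}$. Their main results take $k$ as known and fixed, and they defer a detailed analysis of unknown $k$. For growing $k$, Moitra and Valiant [13] proved exponential lower bounds. Qiao et al. [15] showed that, for equal weights on the line, the critical separation for learning with polynomially many samples is $\sigma/\sqrt{\log k}$, up to doubly logarithmic factors.

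For model selection, Liu and Zhang [11] proved that testing order $k$ against order $k-1$ takes $\Theta(\Delta^{-(4k-4)})$ samples when $k$ is fixed and the separation $\Delta$ tends to zero. Gassiat and Naulet [5] made the dependence on $k$ explicit. For $\sigma=1$, $\sqrt k\Delta\le1$ and weights at least $w_{\min}$, their bounds give the sample complexity
$$w_{\min}^{-2}\,(\sqrt k\,\Delta)^{-(4k-4)} \tag{1}$$
up to a factor $e^{O(k)}$.

The model-selection experiments in [11] use equally weighted mixtures. The lower bound there compares an equispaced mixing distribution with its Gaussian quadrature, whose weights are in general unequal. A statistician who knows that the sources are identical can discard that competitor. The purpose of this paper is to quantify how much this knowledge helps.

### 1.1 Problem Setting and Main Contributions

We normalize $\sigma=1$ and write $P_\nu=\nu*\mathcal N(0,1)$. Let $\mathcal U_j(\Delta,R)$ be the set of uniform distributions on $j$ points of $[-R,R]$ with mutual distances at least $\Delta$. Throughout,
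$$k\ge2,\qquad \Delta>0,\qquad k\Delta\le R\le\infty .$$
The sample complexity $N(k,\Delta,R)$ is the least $n$ for which some test $\psi$ satisfies
$$\sup_{\nu'\in\mathcal U_{k-1}(\Delta,R)}\mathbb E_{P_{\nu'}^{\otimes n}}[\psi]+\sup_{\nu\in\mathcal U_k(\Delta,R)}\mathbb E_{P_\nu^{\otimes n}}[1-\psi]\le\frac12 .$$
Define
$$L=\log k,\qquad M=\Big(\frac L\Delta\Big)^{2/3},\qquad m_*=\min\Big\{k,\ M,\ \sqrt{\frac{RL}{\Delta}}\Big\},\qquad \mathcal E=L+m_*\log\frac{eM}{m_*}. \tag{2}$$

Our contributions are as follows.

- We prove that $N(k,\Delta,R)\ge c\,e^{c\mathcal E}$ for an absolute constant $c>0$ (Theorem 2.2). Both mixtures in the construction are $\Delta$-separated and have exactly equal weights.
- We give an algorithm that recovers any order up to $k$, with probability at least $1-\delta$, from $e^{C\mathcal E}\log(2/\delta)$ samples (Theorem 3.2). It solves one linear program of size polynomial in the number of samples.

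Thus $\mathcal E$ determines $\log N$ up to absolute constants. The main regimes are:

| Support | Separation | Order of $\mathcal E$ |
|---|---|---|
| $R=\infty$ | $\Delta\ge(\log k)^{-1/2}$ | $\log k$ |
| $R=\infty$ | $k^{-3/2}\log k\le\Delta\le(\log k)^{-1/2}$ | $((\log k)/\Delta)^{2/3}$ |
| $R=\infty$ | $\Delta\le k^{-3/2}\log k$ | $k\log\dfrac{e\log k}{k^{3/2}\Delta}$ |
| $R=1$ | $\Delta=1/k$ | $\sqrt k\,\log^{3/2}k$ |

The difference from [5, 11] is the equal-weight constraint under both hypotheses. Their upper bounds remain valid here, but can be far from optimal. For $\Delta=c/\sqrt k$ with a small constant $c$, the quantity (1) with $w_{\min}=1/k$ is $e^{\Theta(k)}$, whereas $N=\exp(\Theta(k^{1/3}\log^{2/3}k))$. In a tight cluster, $R=k\Delta$, the separation exponent falls from $4k-4$ to $\Theta(\sqrt{k\log k})$ (Corollary 3.4).

The following heuristic explains the exponent $2/3$. With $e^{O(m)}$ samples, one can integrate polynomials of degree $m$ against $\nu$ over a window of length $\sqrt m$. In the middle of the window, their resolution is $m^{-1/2}$, so resolving an interior atom requires $m\approx\Delta^{-2}$. Near an end of the window, $J$ oscillations fit into a length $J^2m^{-3/2}$. Weighing the leftmost atom to accuracy $e^{-J}$ requires cancelling its $J$ nearest neighbours, which gives $J^2m^{-3/2}\approx J\Delta$. With equal weights, this one weight determines the order once $J\approx\log k$.

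The role of endpoints in equal-weight quadrature goes back to Bernstein [1], who showed that degree $m$ on an interval requires order $m^2$ nodes. Gilboa and Peled [6] extended this to doubling weights, using powers of the Fejér kernel for the lower bound on the number of nodes. Those results compare a discrete measure with a fixed density. We compare two discrete measures whose weights differ by a relative amount $1/k$, and this produces the logarithm in $M$ and $m_*$. Our test polynomial follows the small-error approximations of the OR function in [10, 3]. Our lower bound uses an extension of the Coppersmith–Rivlin inequality [4].

### 1.2 Paper Organization and Notations

Section 2 gives the lower bounds, Section 3 the algorithm and its guarantee, and Section 4 the limitations. The longer proofs are in Appendix A.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $F_\nu$ for the distribution function of $\nu$ and $\mathcal F[\nu](t)=\int e^{\iota t\theta}d\nu(\theta)$, where $\iota^2=-1$. The density and distribution function of $P_\nu$ are $p_\nu$ and $G_\nu$, and
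$$d(\nu,\nu')=\sup_x|G_\nu(x)-G_{\nu'}(x)|.$$
The standard normal density and distribution function are $\varphi$ and $\Phi$. The supremum norm on an interval $I$ is $\|\cdot\|_I$.

## 2 Lower Bounds on the Sample Complexity under Equal Weights

### 2.1 A Hard Pair of Equally Weighted Mixtures

We start from the midpoint quantiles of one smooth distribution, taken with $k$ and with $k-1$ nodes. The two quadrature rules differ only through endpoint terms, and these terms cancel up to a factor $1/k$. We remove the remaining discrepancy by moving the nodes slightly, which leaves the weights unchanged.

**Proposition 2.1.** *There are absolute constants $c_1\in(0,1)$ and $k_0$ with the following property. Let $k\ge k_0$, let $m$ be an integer with $L\le m\le c_1k$, and put*
$$K=\Big\lceil\frac{m^2}{c_1L}\Big\rceil,\qquad W=2K\Delta,\qquad R'=\max\{W,k\Delta\}.$$
*Then there exist $\nu\in\mathcal U_k(\Delta,R')$ and $\nu'\in\mathcal U_{k-1}(\Delta,R')$ such that*
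$$|\mathcal F[\nu](t)-\mathcal F[\nu'](t)|\le2\Big(\frac{eW|t|}{m}\Big)^m\qquad\text{for all }t\in\mathbb R. \tag{3}$$

When $W\ge k\Delta$, the two distributions share their first $m$ moments. When $W<k\Delta$, the correction is confined to the two ends of the support. This is why (3) depends on $W$ and not on the full length of the support.

### 2.2 A Minimax Lower Bound via Le Cam's Method

Taking $m$ proportional to $m_*$ in Proposition 2.1 gives the main lower bound.

**Theorem 2.2 (Minimax lower bound).** *There is an absolute constant $c>0$ such that, for all $k\ge2$, $\Delta>0$ and $k\Delta\le R\le\infty$,*
$$N(k,\Delta,R)\ge c\,e^{c\mathcal E}.$$

### 2.3 Comparison with Free Weights and with Parameter Estimation

For comparison, we record lower bounds for two neighbouring problems. They follow from standard moment matching, and bounds of this type appear in [5, 13, 15].

**Proposition 2.3.** *Let $\nu$ be uniform on $k$ points with spacing $2\Delta$, centred at the origin. Let $m$ be an integer with $2\le m\le k$ and $m\Delta^2\le1/6$. There exist*

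1. *a distribution $\nu_1$ with $k-1$ atoms, and*
2. *a distribution $\nu_2\in\mathcal U_k(\Delta,k\Delta)$ with an atom at distance $\Delta/2$ from the support of $\nu$,*

*such that $\mathrm{TV}(P_\nu,P_{\nu_i})\le2(em\Delta^2)^{m/2}$ for $i=1,2$.*

For $\Delta\le1/4$, counting with free weights therefore needs at least $c\exp(c\min\{k,\Delta^{-2}\})$ samples. The same holds for locating all the means with error less than $\Delta/4$, even when $k$ is known and the weights are equal. For $R=1$ and $\Delta=1/k$, both problems need $e^{\Omega(k\log k)}$ samples, while counting with equal weights needs $\exp(\Theta(\sqrt k\log^{3/2}k))$.

## 3 Estimation Algorithm Based on the Leftmost Component

### 3.1 Stability of the Leftmost Component

Any mixing distribution that fits the data well enough has nearly the correct mass at the left end of the support, even if it misplaces the interior atoms. This statement does not require equal weights.

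**Proposition 3.1.** *There is an absolute constant $C_1$ with the following property. Suppose that $\Delta\le L^{-1/2}$. Let $\nu$ be a distribution on at most $k$ points of $[-R,R]$ with mutual distances at least $\Delta$. Let $a$ be its leftmost atom and $w=\nu(\{a\})$. If $\nu'$ is any distribution on $\mathbb R$ with $d(\nu,\nu')\le e^{-C_1\mathcal E}$, then*
$$F_{\nu'}\Big(a-\frac\Delta{16}\Big)\le\frac1{10k^2},\qquad |F_{\nu'}(\theta)-w|\le\frac1{10k^2}\quad\text{for all }\theta\in\Big[a+\frac\Delta{16},\,a+\frac\Delta4\Big].$$

### 3.2 Algorithm for Model Selection and Upper Bound

Since $\nu'$ is unrestricted in Proposition 3.1, it can be obtained from a convex fit. Let $G_n$ be the empirical distribution function of the samples.

> **Algorithm 1: Model Selection by the Leftmost Weight**
>
> **Input:** samples $X_1,\dots,X_n$, upper bound $k$ on the order, separation $\Delta$, level $\delta$.
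>
> 1. Set $\Delta\leftarrow\min\{\Delta,L^{-1/2}\}$ and $\epsilon\leftarrow\sqrt{\log(2/\delta)/(2n)}$.
> 2. Let $\mathcal T$ be the set of multiples of $\epsilon$ within distance $2$ of some sample.
> 3. Find a distribution $\hat\nu$ on $\mathcal T$ minimizing $\sup_x|G_{\hat\nu}(x)-G_n(x)|$.
> 4. Set $\hat a\leftarrow\min\{\theta:F_{\hat\nu}(\theta)\ge1/(2k)\}$ and $\hat w\leftarrow F_{\hat\nu}(\hat a+\Delta/8)$.
>
> **Output:** the integer nearest to $1/\hat w$.

The supremum in Step 3 is determined by the one-sided limits at the sample points. That step is therefore a linear program with $O(n^{3/2})$ nonnegative variables and $O(n)$ further constraints. The algorithm does not use $R$.

**Theorem 3.2 (Upper bound).** *There is an absolute constant $C$ such that the following holds for $1\le j\le k$, $\nu\in\mathcal U_j(\Delta,R)$ and $\delta\in(0,1)$. Given*
$$n\ge e^{C\mathcal E}\log(2/\delta)$$
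*independent samples from $P_\nu$, Algorithm 1 returns $j$ with probability at least $1-\delta$. Together with Theorem 2.2, this gives*
$$c\,e^{c\mathcal E}\le N(k,\Delta,R)\le e^{C\mathcal E}. \tag{4}$$

*Proof.* If Step 1 decreases $\Delta$, the class only grows, and the new value of $\mathcal E$ is $2L$, at most twice the old value. We may thus assume $\Delta\le L^{-1/2}$. For $C$ large, we have $3\epsilon\le e^{-C_1\mathcal E}$ and $\epsilon\le1/(4k)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that $\mathbb P(\sup|G_n-G_\nu|>\epsilon)\le2e^{-2n\epsilon^2}=\delta$. We work outside this event. The interval of radius $1$ around any atom of $\nu$ has probability at least $0.68/k>2\epsilon$, so it contains a sample. Rounding the atoms to the nearest multiples of $\epsilon$ therefore gives a distribution on $\mathcal T$, and it changes $G_\nu$ by at most $\epsilon$. Hence the optimum in Step 3 is at most $2\epsilon$, and $d(\nu,\hat\nu)\le3\epsilon$.

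Proposition 3.1 now gives $|\hat a-a|\le\Delta/16$, and then $|\hat w-1/j|\le1/(10k^2)$. It follows that $|1/\hat w-j|\le1/9$. Taking $\delta=1/4$ and enlarging $C$ gives the upper bound in (4). ∎

**Remark 3.3 (Adaptation).** The same sample size suffices without knowledge of $k$ or $\Delta$, if computation is ignored. Output the least $j$ for which some $\nu'=\frac1j\sum_{i=1}^j\delta_{\theta_i}$, with arbitrary real $\theta_i$, satisfies $\sup|G_{\nu'}-G_n|\le\epsilon$. Suppose that $\nu\in\mathcal U_k(\Delta,R)$ and $\sup|G_n-G_\nu|\le\epsilon$. Then $j=k$ is feasible. If some $j<k$ were feasible, Proposition 3.1 would place a multiple of $1/j$ within $1/(10k^2)$ of $1/k$, which is impossible.

### 3.3 The Separation Exponent in the Clustered Regime

We return to the limit studied in [11], where $k$ is fixed and the whole configuration shrinks.

**Corollary 3.4.** *Fix $k\ge2$ and $\kappa\in[k,\infty]$. As $\Delta\to0$, the lower and upper limits of*
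$$\frac{\log N(k,\Delta,\kappa\Delta)}{\log(1/\Delta)}$$
*both lie between $c\min\{k,\sqrt{\kappa\log k}\}$ and $C\min\{k,\sqrt{\kappa\log k}\}$.*

*Proof.* For small $\Delta$ we have $m_*=\min\{k,\sqrt{\kappa L}\}$, so $\mathcal E/\log(1/\Delta)\to2m_*/3$. Apply (4). ∎

With free weights, the equispaced cluster already attains the worst exponent $4k-4$ [11]. With equal weights, a cluster with $\kappa=k$ has exponent of order $\sqrt{k\log k}$. An exponent of order $k$ requires room for very uneven spacing.

**Remark 3.5.** For $\kappa\ge k^2$, the exponent is exactly $4k-4$. The zeros of the Chebyshev polynomials $T_k$ and $T_{k-1}$ each form a $k^{-2}$-separated set. By Gauss–Chebyshev quadrature, the uniform distributions on these sets share their first $2k-3$ moments. After scaling by $k^2\Delta$, the two mixtures have Kullback–Leibler divergence $O_k(\Delta^{4k-4})$ by [11, Proposition 2.4]. The matching upper bound is (1).

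## 4 Limitations and Future Work

First, (4) determines $\log N$ only up to constants. We do not know whether $\log N/((\log k)/\Delta)^{2/3}$ converges in the interior of the middle regime. The constants in our proofs are poor, and we make no claim about practical sample sizes.

Second, the gain relies on precise knowledge of the weights. The proof of Theorem 3.2 tolerates errors of $1/(10k^2)$ in each weight. We have not determined how the sample complexity approaches (1) as this tolerance grows.

Third, the condition $R\ge k\Delta$ leaves about twice the room needed to place $k$ separated points, and our lower bound does not cover tighter packings. Unknown variance and higher dimensions are also outside the present analysis.

## Appendix A. Proofs and Auxiliary Results

We use two classical inequalities for a polynomial $p$ of degree at most $m$; see [2]. The Markov inequalities imply that, on an interval $I$ of length $|I|$,
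$$\|p^{(i)}\|_I\le\frac1{i!}\Big(\frac{2m^2}{|I|}\Big)^i\|p\|_I. \tag{5}$$
Let $g_s\ge0$ be the Green function of $\mathbb C\setminus[-s,s]$ with pole at infinity. It satisfies
$$\cosh g_s(z)=\frac{|z-s|+|z+s|}{2s},\qquad |\nabla g_s(z)|=|z^2-s^2|^{-1/2}\quad(z\notin[-s,s]).$$
The Bernstein–Walsh inequality states that
$$|p(z)|\le e^{mg_1(z)}\|p\|_{[-1,1]}. \tag{6}$$

### A.1 Two Lemmas on Nodes

For $0<\beta\le1$, put
$$\zeta_\beta(t)=\beta t+(1-\beta)\sin\frac{\pi t}2,\qquad t_{j,K}=-1+\frac{2j-1}K\quad(1\le j\le K).$$
The map $\zeta_\beta$ is an odd increasing bijection of $[-1,1]$. On this interval,
$$\beta\le\zeta_\beta'(t)\le\beta+3(1-|t|),\qquad 1-|\zeta_\beta(t)|\ge(1-|t|)^2. \tag{7}$$
The last inequality follows from $2\sin^2(\pi u/4)\ge u^2$ on $[0,1]$. The nodes $\zeta_\beta(t_{j,K})$ range from Chebyshev nodes, as $\beta\to0$, to equispaced nodes, at $\beta=1$. For $\beta=1$, the next lemma is a form of the Coppersmith–Rivlin inequality.

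**Lemma A.1.** *There is an absolute constant $c_0\in(0,1/4)$ such that, if $4\le m\le c_0K$ and $\deg p\le m$, then*
$$\|p\|_{[-1,1]}\le Ce^{C\beta m^2/K}\max_j|p(\zeta_\beta(t_{j,K}))|.$$

*Proof.* Assume $p\ne0$. Put $b=e^{-12}/4$ and $c_0=b/12$. Define $\eta\le1/4$ and a function $\Psi\ge0$ by
$$\sqrt\eta=\max\Big\{\frac2m,\frac{2\beta m}{bK}\Big\},\qquad \Psi(z)=\frac m\eta\int_{1-2\eta}^{1-\eta}g_s(z)\,ds.$$
The function $\log|p|-\Psi$ is bounded above, and it is subharmonic outside $[-1+\eta,1-\eta]$. By the maximum principle, its supremum over $\mathbb C$ is attained at a point $x_0$ of that interval. Thus
$$|p(z)|\le e^{\Psi(z)-\Psi(x_0)}|p(x_0)|\qquad(z\in\mathbb C). \tag{8}$$

Let $v=1-|x_0|\ge\eta$ and $\tau=\sqrt v/m\le v/2$. Consider nonreal $z$ with $|z-x_0|\le\tau$. For $s\ge1/2$,
$$|\nabla g_s(z)|\le\sqrt2\,\big|s-|\operatorname{Re}z|\big|^{-1/2}.$$
If $v\ge8\eta$, then $s-|\operatorname{Re}z|\ge v/4$ throughout the range of integration. If $v<8\eta$, we use that the average of $|s-u|^{-1/2}$ over any interval of length $\eta$ is at most $2\sqrt{2/\eta}$. In both cases $|\nabla\Psi(z)|\le12m/\sqrt v$.

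By (8) and continuity, $|p|\le e^{12}|p(x_0)|$ on the disc $|z-x_0|\le\tau$. The Schwarz lemma then gives
$$|p(z)-p(x_0)|\le\tfrac12|p(x_0)|\qquad\text{for }|z-x_0|\le b\tau.$$
The preimage of $x_0$ under $\zeta_\beta$ is within $1/K$ of some $t_{j,K}$. By (7), the distance from $x_0$ to the corresponding node is at most
$$\frac{\beta+3\sqrt v+3/K}{K}\le\frac\beta K+\frac{6\sqrt v}K\le b\tau.$$
Hence $|p(x_0)|\le2\max_j|p(\zeta_\beta(t_{j,K}))|$.

Finally, on $[-1,1]$ we have $\cosh g_s\le1/s\le1+4\eta$, so $\Psi\le3m\sqrt\eta\le6+C\beta m^2/K$. The lemma follows from (8). ∎

The second lemma realizes a small linear functional by moving the nodes. Its proof is the Lyusternik–Graves iteration [7].

**Lemma A.2.** *Let $x_1,\dots,x_K$ lie in a compact interval $I$, and suppose that $\|p\|_I\le A\max_j|p(x_j)|$ whenever $\deg p\le m$. Let $\Lambda$ be a real linear functional on the real polynomials of degree at most $m$, with $|\Lambda f|\le\lambda\|f'\|_I$. Assume that $8A^2\lambda m^2\le|I|$ and that every $x_j$ is at distance at least $2A\lambda$ from the endpoints of $I$. Then there is $u\in\mathbb R^K$ with $\|u\|_1\le2A\lambda$ and*
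$$\sum_{j=1}^K\big[f(x_j+u_j)-f(x_j)\big]=\Lambda f\qquad(\deg f\le m).$$

*Proof.* Denote the left side by $T(u)f$. For functionals vanishing on constants, put $\|\Lambda'\|_*=\sup\{|\Lambda'f|:\|f'\|_I\le1\}$. We have $|\Lambda'f|\le A\|\Lambda'\|_*\max_j|f'(x_j)|$. By the Hahn–Banach theorem, there is a representation
$$\Lambda'f=\sum_jv_jf'(x_j),\qquad\|v\|_1\le A\|\Lambda'\|_*. \tag{9}$$
If $\|u\|_1+\|v\|_1\le2A\lambda$, then (5), applied to $f'$, gives
$$\Big|T(u+v)f-T(u)f-\sum_jv_jf'(x_j)\Big|\le\|v\|_1\cdot2A\lambda\cdot\frac{2m^2}{|I|}\|f'\|_I\le\frac{\|v\|_1}{2A}\|f'\|_I .$$
Start with $u^0=0$. Let $v^i$ represent $\Lambda-T(u^i)$ as in (9), and set $u^{i+1}=u^i+v^i$. By induction, $\|\Lambda-T(u^i)\|_*\le2^{-i}\lambda$ and $\|v^i\|_1\le2^{-i}A\lambda$. The limit of $u^i$ has the required properties. ∎

### A.2 Proof of Proposition 2.1

We choose $c_1\le c_0$ small and then $k_0$ large. The constants $C$ below depend on neither choice. We may assume $L\ge4$. The definition of $K$ gives
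$$\frac{m^2}K\le c_1L,\qquad \frac m{c_1}\le K\le\frac{2m^2}{c_1L}\le\frac{k^2}2. \tag{10}$$

**Case 1: $2K\ge k$.** Put $\beta=k/(2K)$, so that $1/k\le\beta\le1$ and $\beta m^2/k\le c_1L$. Let $x_j=\zeta_\beta(t_{j,k})$ and $y_j=\zeta_\beta(t_{j,k-1})$. For real polynomials $f$ of degree at most $m$, define
$$\Lambda f=\frac k{k-1}\sum_{j=1}^{k-1}f(y_j)-\sum_{j=1}^kf(x_j).$$

We first bound $\Lambda$. Suppose that $\|f'\|_{[-1,1]}\le1$, and put $H=f\circ\zeta_\beta$. This entire function is real on $\mathbb R$ and is $O(e^{\pi m|\operatorname{Im}z|/2})$ on the strip $|\operatorname{Re}z|\le1$. For $\ell\in\{k-1,k\}$, the Abel–Plana formula reads
$$\frac1\ell\sum_{j=1}^\ell H(t_{j,\ell})=\frac12\int_{-1}^1H(t)\,dt+\int_0^\infty\frac{\operatorname{Im}[H(-1+\iota y)-H(1+\iota y)]}{1+e^{\pi\ell y}}\,dy. \tag{11}$$
To verify it, integrate $H(z)/(1+e^{-\iota\pi\ell(z+1)})$ around the upper half of the strip, indenting at the poles $t_{j,\ell}$, and take real parts.

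For $y\ge0$ we have $\zeta_\beta(1+\iota y)=\beta(1+\iota y)+(1-\beta)\cosh(\pi y/2)$. Since $\cosh g_1(z)\le1+|z-1|$,
$$\cosh g_1(\zeta_\beta(1+\iota y))\le\cosh\frac{\pi y}2+\beta y\le\cosh\Big(\frac{\pi y}2+\sqrt{2\beta y}\Big).$$
Also $|\zeta_\beta'(1+\iota y)|\le(\beta+3y)e^{\pi y/2}$. By symmetry, both bounds hold at $-1+\iota y$. Applying (6) to $f'$ gives
$$|H'(\pm1+\iota y)|\le(\beta+3y)\,e^{\pi my/2+m\sqrt{2\beta y}}\le k^{c_1}(\beta+3y)\,e^{ky}.$$
Here we used $\pi m\le k$ and $m\sqrt{2\beta y}\le ky/2+\beta m^2/k$. Since $H(\pm1)$ is real,
$$|\operatorname{Im}H(\pm1+\iota y)|\le k^{c_1}y(\beta+3y)e^{ky}.$$
The kernels $(1+e^{\pi\ell y})^{-1}$ for $\ell=k-1$ and $\ell=k$ differ by at most $\pi ye^{-2ky}$. Subtracting the two instances of (11), and using $\beta\ge1/k$, we obtain
$$|\Lambda f|\le2\pi k^{1+c_1}\int_0^\infty y^2(\beta+3y)e^{-ky}\,dy\le40\pi\beta k^{c_1-2}=:\lambda .$$

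Lemma A.1 applies to the $k$ nodes $x_j$ and gives $A=Ck^{Cc_1}$. For $c_1$ small and $k_0$ large,
$$2A\lambda\le Ck^{Cc_1-1}\frac\beta k\le\frac\beta k,\qquad 8A^2\lambda m^2\le Ck^{Cc_1-1}L\le2.$$
By (7), the $x_j$ are $2\beta/k$-separated and lie at distance at least $\beta/k$ from $\pm1$. Lemma A.2 therefore produces points $x_j+u_j\in[-1,1]$ that are separated by at least $\beta/k=1/(2K)$. Their uniform distribution has the same first $m$ moments as the uniform distribution on the $y_j$, which are also $1/(2K)$-separated.

Scaling both distributions by $W=2K\Delta$ gives $\nu$ and $\nu'$. By Taylor's theorem, the left side of (3) is at most $2(W|t|)^m/m!\le2(eW|t|/m)^m$.

**Case 2: $2K<k$.** Put $h=k/(k-1)$. Let $x_j=j-\frac12$ for $1\le j\le k$, and $y_j=h(j-\frac12)$ for $1\le j\le k-1$. Summing two geometric series gives
$$\sum_{j=1}^ke^{zx_j}-h\sum_{j=1}^{k-1}e^{zy_j}=(e^{kz}-1)\Gamma(z),\qquad\Gamma(z)=\frac1{2\sinh(z/2)}-\frac h{2\sinh(hz/2)}. \tag{12}$$
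We can write $\Gamma(z)=\chi(z)-h\chi(hz)$, where $\chi(z)=\frac1{2\sinh(z/2)}-\frac1z$ is odd and holomorphic for $|z|<2\pi$. Hence $\Gamma$ is odd and $|\Gamma|\le C/k$ on $|z|\le2$. Its Taylor coefficients $\gamma_i$ are real and satisfy $|\gamma_i|\le C2^{-i}/k$.

For $\deg f\le m$, define $\Lambda f=\sum_{i\ge1}\gamma_if^{(i)}(0)$. By (5) and (10),
$$|\Lambda f|\le\frac Cke^{m^2/K}\|f'\|_{[0,K]}\le\lambda\|f'\|_{[0,K]},\qquad\lambda=Ck^{c_1-1}.$$
By (10) we have $m\le c_0K$. Lemma A.1 with $\beta=1$, transferred to $[0,K]$, applies to $x_1,\dots,x_K$ and gives $A=Ck^{Cc_1}$. For $c_1$ small and $k_0$ large, $2A\lambda\le1/4$ and $8A^2\lambda m^2\le K$.

Let $u\in\mathbb R^K$ be given by Lemma A.2, and put
$$V(z)=\sum_{j=1}^K\big(e^{z(x_j+u_j)}-e^{zx_j}\big)-\Gamma(z).$$
Since $\Lambda(x^i)=i!\,\gamma_i$, the Taylor coefficients of $V$ vanish through order $m$. On the disc $|z|\le m/K\le1$, we have $|V(z)|\le\|u\|_1e^m+C/k\le e^m$. The Schwarz lemma gives
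$$|V(z)|\le(eK|z|/m)^m\qquad(|z|\le m/K). \tag{13}$$

For each $j\le K$, move $x_j$ to $x_j+u_j$, and move its mirror image $k-x_j$ to $k-x_j-u_j$. The two groups of nodes are disjoint because $2K<k$. The resulting $k$ points $\tilde x_j$ lie in $[0,k]$ and are $\frac12$-separated. By (12) and the oddness of $\Gamma$,
$$\sum_{j=1}^ke^{z\tilde x_j}-h\sum_{j=1}^{k-1}e^{zy_j}=V(z)+e^{kz}V(-z).$$
Let $\nu$ and $\nu'$ be uniform on the images of the $\tilde x_j$ and the $y_j$ under $x\mapsto2\Delta x-k\Delta$. Both are $\Delta$-separated and supported in $[-k\Delta,k\Delta]$. Taking $z=2\iota\Delta t$ and using (13) proves (3) for $W|t|\le m$. For larger $|t|$, the right side of (3) exceeds $2$, so the bound is trivial. ∎

### A.3 Proof of Theorem 2.2

For any $\nu\in\mathcal U_k(\Delta,R)$ and $\nu'\in\mathcal U_{k-1}(\Delta,R)$, the two testing errors sum to at least $1-n\,\mathrm{TV}(P_\nu,P_{\nu'})$. Hence
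$$N\ge\frac1{2\,\mathrm{TV}(P_\nu,P_{\nu'})}. \tag{14}$$
First let $\nu$ be equispaced with spacing $\Delta$, and obtain $\nu'$ by deleting an atom $a$ and renormalizing. Then $\nu-\nu'=(\delta_a-\nu')/k$, so the total variation distance is at most $\min\{1,k\Delta\}/k$. Therefore
$$N\ge\tfrac12\max\{k,1/\Delta\}. \tag{15}$$

Put $c_2=c_1/100$ and $m=\lfloor c_2m_*\rfloor$. Enlarge $k_0$ so that $c_2\sqrt{kL}\ge L+1$ for all $k\ge k_0$.

If $k<k_0$, then $\mathcal E\le C(1+\log\max\{1,1/\Delta\})$, and (15) suffices. If $k\ge k_0$ and $m<L$, then
$$m_*<\frac{L+1}{c_2}\le\sqrt{kL}\le\min\Big\{k,\sqrt{\frac{RL}\Delta}\Big\}.$$
Thus $m_*=M$ and $\mathcal E=L+M\le CL$, so (15) again suffices.

It remains to treat $k\ge k_0$ and $m\ge L$. Since $m\le c_1k$, Proposition 2.1 provides a pair $\nu,\nu'$. By (10), $W\le4m^2\Delta/(c_1L)$. The bound $m_*^2\le RL/\Delta$ gives $W\le R$, so the pair is admissible. The identity $\Delta/L=M^{-3/2}$ gives
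$$\frac{eW}{\sqrt m}\le\frac{4e}{c_1}\Big(\frac{c_2m_*}M\Big)^{3/2}\le\Big(\frac{m_*}{eM}\Big)^{3/2}. \tag{16}$$
In particular $W\le\sqrt m$. Also $M\ge L$ implies $\Delta\le1$, so $R'\le k$.

Let $\xi=(eW/\sqrt m)^m$, so that $\xi\le e^{-3m/2}$. By Plancherel's identity, (3), and $\int t^{2m}e^{-t^2}dt\le m^m$,
$$\|p_\nu-p_{\nu'}\|_2^2=\frac1{2\pi}\int|\mathcal F[\nu](t)-\mathcal F[\nu'](t)|^2e^{-t^2}dt\le\xi^2.$$
We apply the Cauchy–Schwarz inequality on $|x|\le k+\xi^{-1/2}$. Outside this interval each mixture has mass at most $\xi$, by Chebyshev's inequality. Thus
$$\mathrm{TV}(P_\nu,P_{\nu'})\le\sqrt k\,\xi^{3/4}+\xi\le2\xi^{1/3},$$
where we used $\sqrt k\le e^{m/2}\le\xi^{-1/3}$. By (14) and (16),
$$N\ge\frac14\exp\Big(\frac m2\log\frac{eM}{m_*}\Big).$$
Since $m\ge c_2m_*/2$ and $m_*\ge L$, the exponent is at least $c\,\mathcal E$. ∎

### A.4 Proof of Proposition 2.3

Choose $m$ consecutive atoms $a_1,\dots,a_m$ of $\nu$. To obtain $\nu_1$, replace this block by its $(m-1)$-point Gaussian quadrature. This preserves the moments of the block through order $2m-3\ge m-1$.

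For $\nu_2$, let $\Pi(x)=\prod_j(x-a_j)$, and let $x_*$ minimize $|\Pi|$ over the $2m$ points $a_j\pm\Delta/2$. At the two ends of each interval $[a_j-\Delta/2,a_j+\Delta/2]$, the values of $\Pi$ have opposite signs and modulus at least $|\Pi(x_*)|$. Hence $\Pi-\Pi(x_*)$ has exactly one root in each interval. These roots are $\Delta$-separated and include $x_*$. By Newton's identities, their first $m-1$ power sums equal those of the $a_j$. Replace the block by these roots.

In either case, normalize the old and new blocks to distributions $\mu,\mu'$ and translate them into $[-m\Delta,m\Delta]$. The Cauchy–Schwarz inequality and the Hermite expansion, used as in [16], give
$$\|p_\mu-p_{\mu'}\|_1^2\le\int\frac{(p_\mu-p_{\mu'})^2}{\varphi}=\sum_{i\ge m}\frac1{i!}\Big(\int\theta^i\,d(\mu-\mu')\Big)^2\le4\sum_{i\ge m}(em\Delta^2)^i\le8(em\Delta^2)^m.$$
The block has mass $m/k\le1$, so the claim follows. ∎

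### A.5 Proof of Proposition 3.1

We first show that polynomials in a suitable sigmoid can be integrated stably. The proof uses the familiar splitting of one Gaussian observation into several noisier independent ones; see, for example, [14].

**Lemma A.3.** *Let $D\ge1$ be an integer, let $a\in\mathbb R$, and put $S(\theta)=2\Phi((\theta-a)/\sqrt D)-1$. For every polynomial $f(x)=\sum_{i=0}^Df_ix^i$ and all distributions $\nu,\nu'$,*
$$\Big|\int f(S(\theta))\,d(\nu-\nu')(\theta)\Big|\le d(\nu,\nu')\sum_{i=0}^D3^i|f_i|.$$

*Proof.* Let $Z_1,\dots,Z_D$ be independent $\mathcal N(0,D)$ variables. For $1\le i\le D$, their average $\bar Z\sim\mathcal N(0,1)$ is independent of $Y_i=\max_{l\le i}(Z_l-\bar Z)$. We have
$$\Phi\Big(\frac{\theta-a}{\sqrt D}\Big)^i=\mathbb P\Big(\max_{l\le i}Z_l\le\theta-a\Big)=\mathbb P(\theta-\bar Z\ge a+Y_i).$$
The integral of this function against $\nu$ is $\mathbb E[1-G_\nu(a+Y_i)]$. It changes by at most $d(\nu,\nu')$ when $\nu$ is replaced by $\nu'$. Expanding $S^i=(2\Phi-1)^i$ completes the proof. ∎

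We now prove the proposition in four steps.

**Step 1: Parameters.** The assumptions $\Delta\le L^{-1/2}$ and $R\ge k\Delta$ imply $m_*\ge L$. Let $B\ge24$ be an absolute constant, to be fixed in Step 4, and put
$$J=\lceil BL\rceil,\qquad r=\Big\lceil\frac{Bm_*}L\Big\rceil,\qquad D=6rJ,\qquad s=\frac{2\Delta}{3\sqrt D},\qquad\omega=\frac{r^2Js}{e^2}.$$
Then $r\ge B$, $B^2m_*\le rJ\le4B^2m_*$, and $r^2J\ge B^3m_*^2/L$. Consequently,
$$\omega\ge\frac{2B^2}{3\sqrt{24}\,e^2}\cdot\frac{m_*^{3/2}\Delta}L\ge\Big(\frac{m_*}M\Big)^{3/2}. \tag{17}$$
Also $J\Delta^2\le2B\le6r$, so $J\Delta\le\sqrt D$ and $Js\le1$.

Let $S$ be as in Lemma A.3, centred at the leftmost atom $a$. It is increasing, odd about $a$, and concave on $[a,\infty)$. Since $2\Phi(1)-1>2/3$ and $2\varphi(0)<0.8$,
$$S(a+t)\ge\frac{st}\Delta\quad(0\le t\le J\Delta),\qquad S(a+t)\le\frac{1.2\,st}\Delta\quad(t\ge0). \tag{18}$$
Let $0=x_0<x_1<\cdots$ be the images under $S$ of the atoms of $\nu$. They are all less than $1$, and $x_i\ge is$ for $i\le J$.

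At most $rJ$ of these points exceed $\omega$. Indeed:

- if $m_*=k$, the total number of atoms is at most $rJ$;
- if $m_*=M$, then $\omega\ge1$ by (17);
- if $m_*^2=RL/\Delta$, then (18) gives $x_i\le2.4Rs/\Delta\le B^3Rs/(e^2\Delta)\le\omega$.

**Step 2: A polynomial that isolates the leftmost atom.** The Fejér polynomial
$$q(y)=\prod_{l=1}^{r-1}\Big(1-\frac y{\sin^2(\pi l/r)}\Big)\qquad\text{satisfies}\qquad q(\sin^2\alpha)=\frac{\sin^2(r\alpha)}{r^2\sin^2\alpha}.$$
Hence $0\le q(y)\le\min\{1,1/(r^2y)\}$ on $(0,1]$. Let $\mathcal I$ be the set of atom indices $i\ge1$ with $i\le J$ or $x_i>\omega$, and define
$$Q(x)=q(x/\omega)^{J+1}\prod_{i\in\mathcal I}\Big(1-\frac x{x_i}\Big).$$
Then $Q(0)=1$ and $\deg Q\le(r-1)(J+1)+J+rJ\le3rJ-1$. Thus $x^2Q^2$ has degree at most $D$.

We claim that
$$|Q(x_i)|\le e^{-J},\qquad\frac{x_i}s|Q(x_i)|\le Je^{-J}\qquad(i\ge1). \tag{19}$$
For $i\in\mathcal I$ we have $Q(x_i)=0$. Otherwise $x_J<x_i\le\omega$, and the linear factors with $x_l>\omega$ take values in $[0,1]$ at $x_i$. Pair each of the first $J$ linear factors with one copy of $q$:
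$$\Big|1-\frac{x_i}{x_l}\Big|\,q(x_i/\omega)\le\frac\omega{r^2x_l}\le\frac J{e^2l}\qquad(1\le l\le J).$$
The product of these bounds is $J^J/(e^{2J}J!)\le e^{-J}$. The remaining copy of $q$ is at most $1$ and satisfies $(x_i/s)\,q(x_i/\omega)\le J$. This proves (19).

Next we control $Q$ near the origin. All its roots are real and at least $s$, because $\omega\sin^2(\pi/r)\ge4\omega/r^2\ge s$. Since $\sum_{l=1}^{r-1}\sin^{-2}(\pi l/r)=(r^2-1)/3$, the reciprocals of the roots sum to at most
$$\frac{(J+1)r^2}{3\omega}+\frac{1+\log J}s+\frac{rJ}\omega\le\frac{7+\log J}s.$$
We have $|\log(1-y)|\le2|y|$ for $|y|\le1/2$, and $Q\ge1$ on $(-\infty,0]$. Therefore
$$|\log Q(x)|\le2(7+\log J)\frac{|x|}s\quad(|x|\le s/2),\qquad Q(x)\ge\frac1{e^7J}\quad(x\le s/2). \tag{20}$$

**Step 3: Size of the coefficients.** Put $b=4+12/\omega$. By (17), $b\le(eM/m_*)^3$. We bound the three kinds of factors of $Q(-3)$.

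The identity $\prod_{l=1}^{r-1}\sin(\pi l/r)=r2^{1-r}$ gives $q(-3/\omega)\le b^{r-1}$. The linear factors with $x_i>\omega$ contribute at most $b^{rJ}$. Using $Js\le1$ and $r^2\le4^{r-1}$, those with $i\le J$ contribute at most
$$\prod_{l=1}^J\frac4{ls}\le\Big(\frac{4e}{Js}\Big)^J=\Big(\frac{4r^2}{e\omega}\Big)^J\le b^{rJ}.$$
Thus $Q(-3)\le b^{4rJ}$. Similarly, $1/s=r^2J/(e^2\omega)\le b^{rJ}$.

The coefficients of $Q^2$ alternate in sign, because its roots are positive. For $f=Q^2$ and $f=(x/s)^2Q^2$, the sum $\sum_i3^i|f_i|$ is therefore at most
$$9s^{-2}Q(-3)^2\le9\,b^{10rJ}\le9\exp\Big(120B^2m_*\log\frac{eM}{m_*}\Big).$$
Since $J\le2BL$, we can choose $C_1$, depending only on $B$, so that the error in Lemma A.3 is at most $e^{-2J}$ for both polynomials.

**Step 4: Localization of the mass.** Let $\rho$ be the image of $\nu'$ under $S$. Step 3 and (19) give
$$\Big|\int Q^2\,d\rho-w\Big|\le2e^{-2J},\qquad\int(x/s)^2Q^2\,d\rho\le2J^2e^{-2J}.$$
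Let $I_0=[-se^{-J/2},se^{-J/2}]$. The second inequality implies
$$\int_{\mathbb R\setminus I_0}Q^2\,d\rho\le2J^2e^{-J}.$$
By (20), $Q^2\ge e^{-14}J^{-2}$ on $(-\infty,s/2]$, and $|\log Q^2|\le4(7+\log J)e^{-J/2}$ on $I_0$. Hence
$$\rho\big((-\infty,s/2]\setminus I_0\big)\le2e^{14}J^4e^{-J},\qquad|\rho(I_0)-w|\le CJe^{-J/2},$$
where $C$ does not depend on $B$. Since $J\ge B\log2$, we can fix $B$ so large that these two errors sum to at most
$$e^{-J/4}\le k^{-6}\le\frac1{10k^2}.$$

Finally, $F_{\nu'}(\theta)=\rho((-\infty,S(\theta)])$. By (18), $S(a-\Delta/16)\le-s/16$, and $s/16\le S(\theta)\le s/2$ for $\theta\in[a+\Delta/16,a+\Delta/4]$. Since $I_0\subset(-s/16,s/16)$, both conclusions follow. ∎
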